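# Lazy High-Order Methods in Smooth Convex Optimization: Exact Deterministic Exponents for Large Odd Oracle Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex functions with a Lipschitz $p$-th derivative, the methods of Kovalev and Gasnikov (2022) and Carmon et al. (2022) reach the optimal error $\mathcal O(N^{-(3p+1)/2})$ by evaluating all derivatives up to order $p$ at $N$ points. We study how much of this rate survives when the $N$ evaluations stop at an order $q<p$, and the higher derivatives are evaluated only $N^{o(1)}$ times. For deterministic methods in unrestricted dimension and every odd $q$ with $(2p)^{2/3}\le q<p$, we prove that the optimal convergence exponent is exactly
$$p+\frac{q-1}{2}+\frac pq .$$
For every odd $q\ge3$, we show that it is $p+q/2+\mathcal O(p/q)$. For $q\le 3$ and $p\ge12$, we show that it is at most $p+\sqrt p+5/4$. Our algorithm uses rescaled copies of the objective as its mirror map. The results count oracle calls and do not bound arithmetic cost.

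## 1 Introduction

We consider the problem
$$f^*=\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is convex and its $p$-th derivative is $L_p$-Lipschitz. The derivative of order $i$ has about $d^i$ entries, so the highest derivatives dominate the cost of an oracle call. We therefore distinguish *full calls*, which return the derivatives up to order $p$, from *cheap calls*, which stop at order $q<p$.

**Methods with full calls only.** The accelerated tensor method of Nesterov (2021a) converges as $N^{-(p+1)}$, and the lower bound of Arjevani et al. (2019) is $N^{-(3p+1)/2}$. Methods built on the framework of Monteiro and Svaiter (2013) came within a logarithm of this bound. Kovalev and Gasnikov (2022) attained it by prescribing the proximal stepsizes and amortizing the inner iterations. Carmon et al. (2022) attained it independently. These methods make a full call at every iteration.

**Methods with cheap calls only.** Nesterov (2021b) showed that second-order methods can exploit third-order smoothness. Dorn (2026) studied general $q<p$ under an additional bound on the Hessian. He showed, in particular, that second-order methods can be polynomially slower than full-order methods once $p\ge4$.

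**Lazy methods.** Doikov et al. (2023) analyzed methods that reuse a Hessian over many gradient steps. Doikov and Grapiglia (2025) studied a high-order analogue for nonconvex problems. The work closest to ours is that of Zhang et al. (2026), who settled the convex case $p=2$, $q=1$ up to logarithms. Their bounds imply that the optimal exponent with $N$ gradients and $N^{o(1)}$ Hessians is $3$. We know of no published counterpart for higher orders.

### 1.1 Main Contribution: The Exponent of Lazy High-Order Methods

These results leave the following question open:

> *What is the best convergence rate of a high-order method that almost never evaluates its highest derivatives?*

Let $E^*(p,q)$ be the best exponent that deterministic methods can attain, uniformly in the dimension, with $N$ cheap calls and $N^{o(1)}$ full calls (Definition 2). Put
$$E(p,q)=p+\frac{q-1}{2}+\frac pq=\frac{3p+1}{2}-(p-q)\left(\frac12-\frac1q\right).\tag{2}$$

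**Theorem 1.** *Let $q$ be odd and $3\le q<p$.*

1. *If $q^2(q+2)\ge4p(p-1)$, and in particular if $q\ge(2p)^{2/3}$, then $E^*(p,q)=E(p,q)$.*
2. *If $q^2\ge8p$, then $E(p,q)-1\le E^*(p,q)\le E(p,q)$.*
3. *In all cases, $E(p,q)-1-2p/q\le E^*(p,q)\le E(p,q)$.*

*Moreover, $E^*(p,2)\le E^*(p,3)\le p+\sqrt p+5/4$ for $p\ge12$.*

In the classical theory, lowering the order by one lowers the exponent by $3/2$. In the range of part 1, evaluating a derivative only rarely costs less than $1/2$ per order. As $p$ grows, this range contains all but a vanishing fraction of the odd orders $q<p$.

The last assertion shows that formula (2) fails for $q=3$ and large $p$. We do not determine the exact exponent outside the range of part 1. For even $q$, bounds follow from the monotonicity of $E^*$ in $q$.

**Table 1.** Optimal exponents $e$ in the error bound $N^{-e}$. The last row assumes the conditions of part 1 of Theorem 1.

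| Reference | Smoothness | Oracle calls | Exponent | $(p,q)=(10,7)$ | $(20,11)$ |
|---|---|---|---|---|---|
| Kovalev–Gasnikov; Arjevani et al. | order $q$ | $N$ of order $q$ | $(3q+1)/2$ | $11$ | $17$ |
| Kovalev–Gasnikov; Arjevani et al. | order $p$ | $N$ of order $p$ | $(3p+1)/2$ | $15.5$ | $30.5$ |
| **Theorem 1** | order $p$ | $N$ of order $q$, $N^{o(1)}$ of order $p$ | $E(p,q)$ | $\approx14.43$ | $\approx26.82$ |

The rest of the paper has three parts: **(i)** Section 2 defines the model; **(ii)** Section 3 gives the lower complexity bound; **(iii)** Section 4 develops the algorithm. The proofs are in the appendix.

## 2 Preliminaries

Norms are Euclidean or the induced operator norms, and $B(x,r)$ is a closed ball. The class $\mathcal F(L)$ consists of the convex $C^p$ functions on $\mathbb R^d$ whose $p$-th derivative is $L$-Lipschitz. We write $\lesssim$ for an inequality up to a constant that depends only on $p$, unless stated otherwise.

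**Assumption 1.** The function $f$ belongs to $\mathcal F(L_p)$ and has a minimizer in $B(x^0,R)$. The algorithm knows $L_p$, $R$ and $x^0$.

**Definition 1.** A call of order $i$ at $x$ returns $f(x),\nabla f(x),\dots,\nabla^if(x)$. Consider deterministic algorithms that make at most $N$ calls of order $q$ and $K$ calls of order $p$, at any points and in any adaptive order. Computation between calls is unrestricted. We let $\mathrm{Err}(N,K)$ be the infimum of the numbers $\epsilon$ such that, in every dimension, one of these algorithms guarantees $f(\hat x)-f^*\le\epsilon L_pR^{p+1}$ under Assumption 1.

**Definition 2.** $E^*(p,q)$ is the supremum of the numbers $e$ such that $\mathrm{Err}(N,\lceil N^\varepsilon\rceil)=\mathcal O(N^{-e})$ for every $\varepsilon\in(0,1)$.

From now on, $q$ is odd and $s=q+1\le p$. We measure the curvature of a convex function $F$ by
$$S_F(x;h)=F(x+h)+F(x-h)-2F(x),\qquad J_F(x,y)=F(x)+F(y)-2F\left(\tfrac{x+y}{2}\right).\tag{3}$$
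Both quantities are nonnegative, additive in $F$, and zero for affine $F$. For $F\in\mathcal F(L)$, put $\hat S_F(x;h)=S_F(x;h)+L\|h\|^{p+1}$. Taylor's formula gives
$$\hat S_F(x;h)\lesssim\sum_{2\le i\le p,\ i\text{ even}}|\nabla^iF(x)[h]^i|+L\|h\|^{p+1}.\tag{4}$$

**Lemma 1.** *Let $F\in\mathcal F(L)$, $2\le i\le p$ and $\lambda\ge1$.*

*(a) $|\nabla^iF(x)[h]^i|+\lambda^{-p-1}\hat S_F(x;\lambda h)\lesssim J_F(x,x+h)+L\|h\|^{p+1}\le\hat S_F(x;h)$.*

*(b) For $0\le\tau\le p$, the degree-$q$ Taylor polynomial of $F$ at $x$ has error $\lesssim\tau^s\hat S_F(x;h)$ at $x+\tau h$.*

*(c) For $0\le\zeta\le1$,*
$$|\nabla^iF(x+\zeta z)[h]^i|\lesssim\sum_{l=1}^pJ_F\big(x+lz,\,x+l(z+h)\big)+L(\|z\|+\|h\|)^{p+1-i}\|h\|^i .$$

*(d) If $F(0)=0$ and $F\ge-1$, then $F(\lambda x)\lesssim\lambda^{p+1}(2+F(x)+L\|x\|^{p+1})$.*

Finally, a finitely supported probability measure $\pi$ defines an affine minorant of a differentiable convex function $G$:
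$$\ell_\pi G(u)=\sum_v\pi(v)\big[G(v)+\langle\nabla G(v),u-v\rangle\big].$$

## 3 Lower Complexity Bounds

### 3.1 The Problem with the Existing Hard Functions

The classical hard function for order-$q$ methods is built from the chain $\sum_i(u_i-u_{i+1})^s$ in hidden coordinates (Arjevani et al., 2019; Nesterov, 2021a). It is a polynomial, so one full call reveals all of it.

For $s=p=2$, Zhang et al. (2026) split the chain into blocks and raise each block to the power $3/2$. A Hessian then reveals only one block. The direct analogue of this construction suggests the exponent $(p+1)(3/2-1/s)$. For $s\ge6$, this exceeds $E(p,q)$, so a different construction is needed.

### 3.2 Hiding a Chain with a Cone

We keep each block polynomial and switch it off near the origin. This breaks convexity, and we restore it by adding smoothed cones of the form $(t^s+P(y))^{1/s}-t$. Here $P$ is a convex form that does not depend on the hidden coordinates. A cone adds only about $P(y)/t^{s-1}$ to the objective, which is negligible for large $t$.

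We then place the blocks among many identical decoys. A full call can reveal only the blocks that the algorithm has already reached.

**Theorem 2.** *Let $q$ be odd, let $j\le p$ be a positive multiple of $s=q+1$, and let $1\le K\le N$. Then*
$$\mathrm{Err}(N,K)\gtrsim N^{-E_j}K^{-(p-q)/2},\qquad E_j=p+\frac p{j-1}+j\left(\frac12-\frac1s\right).\tag{5}$$

Note that $E_s=E(p,q)$. Larger values of $j$ give stronger bounds when $q$ is small compared with $\sqrt p$.

## 4 The Lazy Tensor Method

Throughout this section, $q\ge3$.

### 4.1 The Key Idea

We begin with an informal description. Suppose that we have made one full call at the origin, where $f(0)=0$.

Convexity bounds the curvature of $f$ inside a sublevel set by its curvature near the origin. Near the origin, the full call and the cheap calls together give an accurate model of $f$. This suggests using the copy $f(\theta u)/\theta$, with small $\theta$, as a mirror map. It is inexpensive at the solution, since $f(\theta x^*)\le0$.

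In a method with $k$ steps, controlling the Taylor terms of degree $s$ requires $\theta^{s-1}k^s\ge1$. Evaluating the mirror step with cheap calls requires $L_p\theta^p\le k^{s/2-1}$ in normalized units. Together, these conditions give $L_p\le k^{E(p,q)}$.

Terms of degree above $s$ require copies with larger $\theta$, whose mirror steps we cannot evaluate directly. We place these copies in an outer accelerated loop and solve its subproblems by an inner accelerated loop. Both loops follow the principle of Kovalev and Gasnikov (2022): the stepsizes are fixed in advance, and expensive subproblems are paid for by a bound on the total squared movement.

### 4.2 Acceleration with a Local Solver

Let $G$ and $\psi$ be convex and differentiable on $\mathbb R^d$, with $\psi$ being $D^{-2}$-strongly convex. Let $X$ be a closed convex set containing $x^0$. Fix $\alpha\in(0,1]$ and $b\ge2$, and assume
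$$G(x^0)-\inf_XG\le1,\qquad\psi(x^0)-\min_X\psi\le b.\tag{6}$$
The following scheme is a variant of the contracting proximal method of Doikov and Nesterov (2020).

**Algorithm 1 (Acceleration Framework).** Set $T=\lceil b/\alpha\rceil$, $\delta=1/(100T)$, $a_0=0$ and $z^0=x^0$. For $t=0,\dots,T-1$:

1. Put $A_t(u)=G((1-\alpha)x^t+\alpha u)$ and $\Phi_t=A_t+a_t+(1+\frac{t+1}{T})\psi$.
2. Find $z^{t+1}\in X$ and a measure $\pi_t$ such that
$$\Phi_t(z^{t+1})\le\min_X\{\Phi_t-A_t+\ell_{\pi_t}A_t\}+\delta.\tag{7}$$
3. Write $\ell_{\pi_t}A_t(u)=\ell_t((1-\alpha)x^t+\alpha u)$, where $\ell_t$ is an average of tangent planes of $G$. Set $a_{t+1}=a_t+\alpha\ell_t$.
4. Let $x^{t+1}$ be whichever of $x^t$ and $(1-\alpha)x^t+\alpha z^{t+1}$ has the smaller value of $G$.

Output $x^T$ and $\ell_\pi G=\frac1T\sum_t\ell_t$.

Let $C_b$ be a sufficiently large constant depending only on $b$, and put $X_b=X\cap B(x^0,C_bD)$. A *subproblem* is a function
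$$\Phi(u)=G((1-\alpha)x+\alpha u)+a(u)+w\psi(u),$$
where $a$ is affine, $w\in[1,2]$, $x\in X_b$ and $G(x)\le G(x^0)$. With $\Delta(u)=1+\Phi(u)-\min_X\Phi$, we also require
$$G((1-\alpha)x+\alpha u)-\inf_XG+\alpha\big(\psi(u)-\min_X\psi\big)\le C_b\Delta(u)\qquad(u\in X).\tag{8}$$

**Definition 3.** A *local solver* receives a subproblem $\Phi$, a compact convex set $Z\subset X_b$ of diameter at most $2D\sqrt\alpha$, a point $y\in Z$, and a number
$$g\ge\max\big\{\Phi(y)-\min_Z\Phi,\ \alpha\Delta(y)/C_b\big\}.\tag{9}$$
It returns $y'\in Z$ and a measure $\pi$ such that
$$\Phi(y')\le\ell_\pi\Phi(u)+\tfrac1{10}\big(J_\psi(u,y)+g\big)\qquad(u\in Z).\tag{10}$$
Its cost includes the gradient evaluations on the support of $\pi$.

**Theorem 3.** *Assume (6), and assume that $G(u)-G(x^0)\le H(1+\psi(u)-\min_X\psi)$ on $X_b$ for a known $H\ge2$. Then Algorithm 1 can be implemented with $\mathcal O_b(\alpha^{-1}\log^2(H/\alpha))$ calls to a local solver and evaluations of $G$ and $\psi$. Its output satisfies*
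$$G(x^T)\le\ell_\pi G(u)+\tfrac2b\big(1+\psi(u)-\min_X\psi\big)\qquad(u\in X).\tag{11}$$

### 4.3 A Phase with One Full Call

Let $\bar p$ be the largest even integer not exceeding $p$. For $k\ge p^2$, define
$$\sigma=k^{1/s-1},\qquad\theta_i=(\sigma^i/k)^{1/(i-1)}\quad(i\ge2),\qquad\theta=\theta_s,\qquad\alpha=\theta_{\bar p}^{(s-1)/s}.\tag{12}$$
The numbers $\theta_i$ increase with $i$. We have $\theta=k^{-s/(s-1)}$, $p\theta_{\bar p}\le1$ and $\max\{1/k,\theta_{\bar p}\}\le\alpha\le1$.

Let $I$ consist of $p+1$ and the even integers in $(s,p]$. Let $\underline E$ be the largest exponent for which $Q=k^{\underline E}$ satisfies
$$Q\theta^p\le k^{s/2-1},\qquad Q\theta_i^p\alpha^{i/2}\le\alpha\quad(i\in I).\tag{13}$$
It depends only on $p$ and $q$.

**Lemma 2.** *We have $\underline E>0$ and $\underline E\ge E(p,q)-1-2p/q$. If $q^2\ge8p$, then $\underline E\ge E(p,q)-1$. If $q^2(q+2)\ge4p(p-1)$, then $\underline E=E(p,q)$.*

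Now let $f\in\mathcal F(Q)$ satisfy $f(0)=0$ and $\|\nabla f(0)\|\le1$, and let it have a minimizer $x^*\in B(0,1)$. Adapting the weighted sum of dilations introduced by Zhang et al. (2026) for $p=2$, we replace $f$ by
$$F(x)=\sum_{n=0}^{n_0}w_nf(r_nx),\qquad r_n=1-\frac{2^{-n}}b,\qquad n_0=\lceil\log_2Q\rceil.\tag{14}$$
The weights $w_n$ are proportional to $2^{-(p+1)n}$ and sum to one. Both $f$ and $F$ belong to $\mathcal F(Q)$ and are at least $\max\{-1,-\|x\|\}$.

**Lemma 3.** *With a constant depending only on $p$ and $b$, all $x,z,h$ satisfy*
$$\hat S_F(x;h)\lesssim\hat S_F(z;h)+\sum_{v\in\{x,\,z,\,x-z\}}\big(2+F(v)+\|v\|^{p+1}\big).$$

Let $\Theta$ be the set of numbers $l\theta_i$ with $1\le l\le p$ and $i\in[s,p]$ even. The outer and inner loops use the mirror maps
$$\psi(u)=\frac12\|u\|^2+\sum_{\lambda\in\Theta}\frac{F(\lambda u)}\lambda,\qquad\rho_y(u)=\frac1k\sum_{l=1}^pS_F\big(\theta y;\,l\sigma(u-y)\big).\tag{15}$$

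**Algorithm 2 (One Phase).** The parameters $b,b',\Lambda$ are large constants, chosen in this order.

1. Make a full call at $0$ and form the degree-$p$ Taylor polynomial $\Pi$ of $F$.
2. Run Algorithm 1 with $G=F$, the map $\psi$, $X=\mathbb R^d$, $x^0=0$, $D=1$ and parameters $(\alpha,b)$.
3. Answer each request $(\Phi,Z,y,g)$ to its local solver by an inner run of Algorithm 1. This run has objective $\Phi/g$, map $\rho_y/g+\|\cdot-y\|^2/(2\alpha)$, domain $Z$, starting point $y$ and $D=\sqrt\alpha$. Its parameters are $(\beta,b')$, where $\beta=1/(\Lambda\alpha k)$.
4. Answer each request to the inner local solver by minimizing a polynomial model. The model is built from $\Pi$ and cheap calls, as specified in Appendix F.

Output $\hat x=(\sum_nw_nr_n)x^T$.

**Theorem 4.** *For every $\eta\in(0,1)$, the constants can be chosen so that, for all $k\ge p^2$ and all $f$ as above, Algorithm 2 achieves $f(\hat x)-f^*\le\eta$. It uses one full call and $\mathcal O_{p,\eta}(k\log^5k)$ cheap calls.*

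### 4.4 The Complete Method

A phase needs a small gradient at its starting point, but it only returns a small function gap. We close this loop by recursive regularization, an idea used for gradient norm minimization by Allen-Zhu (2018).

**Algorithm 3 ($\mathrm{Solve}(f,x,R,\mu)$).** The input is a $\mu$-strongly convex $f\in\mathcal F(L_p)$ with its minimizer in $B(x,R)$. The output has gradient norm at most $\mu R$. The integer $a\ge1$ is a parameter.

1. If $L_pR^{p-1}/\mu\le2^{-p-4}$, make a full call at $x$ and return a minimizer of the Taylor polynomial over $B(x,2R)$.
2. Compute $x_1=\mathrm{Solve}(f+\frac\mu2\|\cdot-x\|^2,\,x,\,R,\,2\mu)$.
3. Apply Algorithm 2 with $\eta=4^{-a}/32$ to $u\mapsto[f(x_1+4Ru)-f(x_1)]/(16\mu R^2)$. Set $x_2=x_1+4R\hat x$.
4. Return $\mathrm{Solve}(f,x_2,2^{-a}R,\mu)$.

**Theorem 5.** *Let $q\ge3$ be odd, $\varepsilon>0$ and $\kappa\ge1$, and let Assumption 1 hold. Put $\mu=L_pR^{p-1}/\kappa$. For a suitable $a=a(\varepsilon)$, Algorithm 3 applied to $f+\frac\mu2\|\cdot-x^0\|^2$ returns a point with $f(\hat x)-f^*\le L_pR^{p+1}/\kappa$. It uses*
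$$\mathcal O_{p,\varepsilon}\big(\kappa^{1/\underline E+\varepsilon}\big)\text{ cheap calls}\qquad\text{and}\qquad\mathcal O_{p,\varepsilon}(\kappa^\varepsilon)\text{ full calls}.$$

Theorems 2 and 5 give $\underline E\le E^*(p,q)\le\min_jE_j$. Together with Lemma 2, this proves parts 1–3 of Theorem 1. For the last assertion, take $s=4$ and a multiple $j$ of $4$ in $[2\sqrt p+1,2\sqrt p+5)$. If $p\ge12$, then $j\le p$ and $E_j\le p+\sqrt p+5/4$.

# Appendix

## A Proof of Lemma 1

**(a), (b).** Put $\varphi(\tau)=F(x+\tau h)$ and $\epsilon=L\|h\|^{p+1}$. On $[0,1]$, the nonnegative function $\varphi''$ differs by at most $\epsilon$ from its Taylor polynomial $P$ of degree $p-2$. Hence
$$\int_0^1\min\{\tau,1-\tau\}|P(\tau)|\,d\tau\le\int_0^1\min\{\tau,1-\tau\}\varphi''(\tau)\,d\tau+\epsilon=J_F(x,x+h)+\epsilon.$$
All norms on polynomials of a fixed degree are equivalent. This bounds the coefficients of $P$, and therefore $|\nabla^iF(x)[h]^i|$. Taylor's formula then gives (b) and the bound on $\hat S_F(x;\lambda h)$. Finally, convexity gives
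$$S_F(x;h)-J_F(x,x+h)=F(x-h)+2F(x+h/2)-3F(x)\ge0.$$

**(c).** On $[0,p]$, the function $\zeta\mapsto\nabla^iF(x+\zeta z)[h]^i$ differs from a polynomial of degree $p-i$ by $\lesssim L\|z\|^{p+1-i}\|h\|^i$. Part (a) bounds its values at $\zeta=1,\dots,p$, and polynomial interpolation gives the claim.

**(d).** By convexity, $|F(\tau x)|\le2+F(x)$ on $[0,1]$. Its Taylor coefficients of degree at most $p$ are therefore $\lesssim2+F(x)+L\|x\|^{p+1}$. Apply Taylor's formula at $\tau=\lambda$. ∎

## B Proof of Theorem 2

Put $m=\lceil N/K\rceil+1$, $B=2K+1$ and $M=Bm$. Then $N+Km<M\le9N$.

**Step 1: one block.** A *slot* is a group of variables $(t,y)$, where $t\in\mathbb R$, $y=(y_1,\dots,y_m)$ and $y_i\in\mathbb R^{N+K+2}$. Given unit vectors $e_i$, put $u_i=\langle e_i,y_i\rangle$ and
$$P_0(y)=\sum_{i<m}\big(\|y_i\|^2+\|y_{i+1}\|^2\big)^{s/2},\qquad C_0(y)=\sum_{i<m}(u_i-u_{i+1})^s.$$
Then $P=P_0^{j/s}$ and $C=C_0^{j/s}$ are convex forms of degree $j$, and $C\lesssim P$. The function $\mathcal N(t,y)=(t^j+P(y))^{1/j}$ is a norm, and $\max_i\|y_i\|\le\mathcal N(t,y)\le2\|(t,y)\|$.

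Fix two smooth functions on $[0,\infty)$:

- $\phi$ is convex, constant near $0$, and equal to the identity on $[1,\infty)$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$.

Define
$$W(t,y)=\sum_{c\in\{4,8\}}\big[\phi(\mathcal N(t+c,y))-t-c\big].$$
This function is convex and nonnegative. It satisfies $W(0)=0$, and $W(t,y)\le P(y)/t^{j-1}$ for $t>0$.

We claim that $M_0W+(1-\chi(\mathcal N))C$ is convex for a constant $M_0=M_0(p)$. It suffices to dominate the Hessian of $\chi(\mathcal N)C$ by that of $W$ on $\{\mathcal N\le2\}$.

Fix a point of this set and write $|h|^2=\nabla^2P(y)[h]^2$. Then $|y|^2=j(j-1)P(y)\lesssim1$. A termwise comparison gives $\nabla^2C_0\lesssim\nabla^2P_0$. Euler's identity and the Cauchy–Schwarz inequality give $\langle\nabla C_0,h\rangle^2\lesssim C_0\nabla^2C_0[h]^2$. Consequently,
$$\nabla^2C[h]^2\lesssim P_0^{j/s-1}\nabla^2P_0[h]^2\le|h|^2,\qquad|\langle\nabla C,h\rangle|\lesssim|y||h|,\qquad C\lesssim|y|^2.$$
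The factor $\chi(\mathcal N)$ is a smooth function of $t^j+P(y)$. In a direction $(\tau,h)$, its first and second derivatives have size $\lesssim|\tau|+|h|$ and $\lesssim\tau^2+|h|^2$. Hence the second derivative of $\chi(\mathcal N)C$ has size $\lesssim|h|^2+\tau^2|y|^2$.

On the other hand, Euler's identity gives, for $v\ne0$,
$$\nabla^2\mathcal N(v)[\xi]^2=\frac{\mathcal N(v)^{1-j}}j\min_{\lambda\in\mathbb R}\nabla^2(\mathcal N^j)(v)[\xi-\lambda v]^2.$$
Apply this at $v=(t+c,y)$, where $t+c\in[2,10]$. We obtain
$$\nabla^2W[(\tau,h)]^2\gtrsim\sum_c\min_\lambda\big\{(\tau-\lambda(t+c))^2+|h-\lambda y|^2\big\}\gtrsim\sum_c\Big|h-\frac{\tau y}{t+c}\Big|^2\gtrsim|h|^2+\tau^2|y|^2.$$
The last inequality holds because the two values of $1/(t+c)$ differ by at least $1/15$. This proves the claim.

By polarization, the $i$-th derivatives of the forms $\mathcal N^j$ and $C$ have norm $\lesssim\mathcal N^{j-i}$ for $i\le j$, and they vanish for $i>j$. The chain rule now bounds all derivatives of $W$ and $\chi(\mathcal N)C$ of orders $1,\dots,p+1$ by constants depending only on $p$. Also $\nabla^{p+1}C=0$, since $j\le p$.

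**Step 2: the hard function.** For a large constant $M_1=M_1(p)$, put
$$t_0=M_1M^{j/(j-1)},\qquad A=t_0/\sqrt m\ge4B,\qquad R_0=\sqrt{2B}\,t_0.$$
The space is a product of more than $B+64KR_0^2$ slots, and $x^0=0$. We will select $B$ slots, in order, to carry blocks. Number their coordinates $u_1,\dots,u_M$ consecutively and put $u_0=A$. Define
$$\mathcal H(x)=\sum_{\text{blocks}}(1-\chi(\mathcal N))C+\sum_{n=0}^{B-1}|u_{nm}-u_{nm+1}|^{p+1},$$
$$f(x)=M_0\sum_{\text{slots}}W+\chi\Big(\frac{\|x\|}{2R_0}\Big)\mathcal H(x)+M_2(\|x\|-R_0)_+^{p+1}.$$
We call the terms of the second sum in $\mathcal H$ *links*. A cutoff combined with a convex penalty is also used by Dorn (2026).

The $p$-th derivative of $\mathcal H$ has Lipschitz constant $\lesssim1$, and $\|\nabla^i\mathcal H(0)\|\lesssim A^{p+1-i}$ for $0\le i\le p$. Hence $\|\nabla^i\mathcal H\|\lesssim R_0^{p+1-i}$ on $B(0,4R_0)$. On the annulus $2R_0\le\|x\|\le4R_0$, the Hessian of the middle term of $f$ thus has norm $\lesssim R_0^{p-1}$. The penalty dominates it for a constant $M_2=M_2(p)\ge1$. Together with Step 1 and the product rule, this gives $f\in\mathcal F(L)$ with $L\lesssim1$.

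Let
$$\mathcal D=Bm^{j/s-j}\big(A/(4B)\big)^j\le B\big(A/(4B)\big)^{p+1}\le R_0^{p+1}.$$
Consider the point with $t=t_0$ and $y_i=Ae_i$ in the selected slots, and zeros elsewhere. Its norm is $R_0$, and $\mathcal H$ vanishes there. Its value is $\lesssim Bm^{j/s}A^jt_0^{1-j}$, which is at most $\mathcal D/2$ if $M_1$ is large. Since $f\ge\mathcal D$ outside $B(0,2R_0)$, a minimizer lies in that ball.

We next show that $f(x)\ge\mathcal D$ whenever $u_M=0$. We may assume $\|x\|\le2R_0$. Let $l$ be the first index of the first block with $\mathcal N<2$, or $l=M$ if there is no such block. Then $|u_l|\le2$, so the sequence $u_0,\dots,u_l$ drops by at least $A/2$. Every block that it traverses has $\chi(\mathcal N)=0$. By Jensen's inequality, one of two cases holds:

- The links account for a drop of at least $A/4$, and they cost at least $B(A/(4B))^{p+1}\ge\mathcal D$.
- The blocks account for a drop of at least $A/4$. A block with drop $r$ costs at least $m^{j/s-j}r^j$, so together they cost at least $\mathcal D$.

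**Step 3: the resisting oracle.** We fix the vectors $e_1,\dots,e_M$ in order. Each is chosen orthogonal to all queries made so far, including the current one. At a cheap call, we fix the next vector. At a full call, we fix the next vector and all remaining vectors of its block.

When a new block is started, we give it an unused slot in which $\mathcal N<1$ at every earlier full query of norm at most $4R_0$. Each such query excludes at most $64R_0^2$ slots, so a suitable slot exists.

At a query, every difference $u_i-u_{i+1}$ that involves a vector fixed later is zero. Such differences do not affect the derivatives of order below $s$. At a full call, the links containing them have zero derivatives up to order $p$, and the later blocks contribute nothing in a neighborhood of the query. Thus all answers are independent of the later choices.

At most $N+Km<M$ vectors are fixed during the run. We choose the remaining ones orthogonal to the output as well. The output then has $u_M=0$, and its error is at least $\mathcal D/2$. After rescaling,
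$$\mathrm{Err}(N,K)\gtrsim\frac{\mathcal D}{R_0^{p+1}}\gtrsim M^{-E_j}B^{-\frac{p-1}2+j(\frac12-\frac1s)}\gtrsim N^{-E_j}K^{-(p-q)/2}.\qquad∎$$

## C Proof of Theorem 3

Rescale so that $D=1$. For the analysis, shift the functions so that $\inf_XG=\min_X\psi=0$. In this proof, implicit constants depend only on $b$. Those of Step 1 do not depend on the choice of $C_b$.

**Step 1: the potential.** Put $\Psi_t=a_t+(1+t/T)\psi$. Let $V_t$ be its minimum over $X$, attained at $z_t^*$. Since $\ell_t\le G$, condition (7) and strong convexity give
$$V_{t+1}-V_t\ge G(x^{t+1})-(1-\alpha)G(x^t)+\tfrac12\|z^{t+1}-z_t^*\|^2+\tfrac1T\psi(z^{t+1})-\delta.$$
The values $G(x^t)$ are nonincreasing and lie in $[0,1]$. Summation therefore yields
$$V_t\ge\alpha t\,G(x^t)-2+\sum_{i<t}\Big(\tfrac12\|z^{i+1}-z_i^*\|^2+\tfrac1T\psi(z^{i+1})\Big).\tag{16}$$
Combining this with $V_T\le\alpha T\,\ell_\pi G(u)+2\psi(u)$ proves (11).

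We also have $-2\le V_t\le\Psi_t(x^0)\le4b$. Hence
$$\Phi_t(u)\ge A_t(u)+\psi(u)/T-2\quad(u\in X),\qquad\Phi_t(x^0)\le5b.$$
These bounds have four consequences.

- Condition (8) holds. The minimizer $u_t^*$ of $\Phi_t$ over $X$ satisfies $\|u_t^*-x^0\|\lesssim1$.
- The computable quantity $\hat\Delta(u)=\Phi_t(u)-\Phi_t(x^0)+8b$ satisfies $\Delta(u)\le\hat\Delta(u)\le\Delta(u)+8b-1$.
- By (7), $z^{t+1}$ is a $\delta$-minimizer of both $\Phi_t$ and $\Psi_{t+1}$. It is therefore within $\sqrt{2\delta}$ of $u_t^*$ and of $z_{t+1}^*$. All iterates stay at distance $\lesssim1$ from $x^0$, so each $\Phi_t$ is a subproblem. Moreover, (16) gives
$$\sum_t\|u_t^*-z^t\|^2\lesssim1.\tag{17}$$
- By (16), $\psi(z^t)\lesssim T$. The growth assumption on $G$ then gives $\Delta(z^t)\lesssim H/\alpha$.

It remains to implement (7). We drop the index $t$ from $\Phi_t$, $A_t$ and $u_t^*$.

**Step 2: minimization over a small set.** Let $Z$ be as in Definition 3 and let $\bar y\in Z$. Starting from $y=\bar y$, call the local solver with $g=\hat\Delta(\bar y),\hat\Delta(\bar y)/2,\dots$ for as long as $g\ge\alpha\hat\Delta(\bar y)/C_b$. Between calls, keep the better of $y$ and $y'$.

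At the minimizer $u$ of $\Phi$ over $Z$, we have $J_\psi(u,y)\le J_\Phi(u,y)\le g$. By (10), the new gap is at most $g/5$. Thus (9) holds at every call.

Consider the last call, and put $\omega=(\Phi-A)-\ell_\pi(\Phi-A)\ge0$. Then $J_\psi(u,y)\le\omega(u)+\omega(y)$. Taking $u=y$ in (10) gives $\omega(y)\le1.1g$. Substituting both bounds in (10) gives
$$\Phi(y')\le\min_Z\{\Phi-A+\ell_\pi A\}+\xi,\qquad\xi=2\alpha\hat\Delta(\bar y)/C_b.\tag{18}$$
We call this procedure a *round*. It uses $\mathcal O_b(\log(2/\alpha))$ calls to the local solver.

**Step 3: minimization over $X$.** For $n=1,2,4,\dots$, start at $\bar y=z^t$ and perform $\mathcal O_b(n\log(H/\alpha))$ rounds. Each round uses
$$Z=X\cap B(z^t,n\sqrt\alpha)\cap B(\bar y,\sqrt\alpha)$$
and then replaces $\bar y$ by $y'$. Stop as soon as $\xi\le\delta$ and both balls contain $B(y',\sqrt\alpha/4)$.

Suppose that this test passes. The function in braces in (18) is strongly convex and is at most $\Phi(y')$ at $y'$. Its minimizer over $Z$ is thus within $\sqrt{2\delta}<\sqrt\alpha/7$ of $y'$. This minimizer is interior to both balls, so it is also the minimizer over $X$. This proves (7).

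We show that the test passes, at the latest, for the first $n\ge1+\|u^*-z^t\|/\sqrt\alpha$. For this $n$ we have $n\sqrt\alpha\lesssim1$, so all the sets $Z$ lie in $X_b$. Write $\gamma=\Phi(\bar y)-\Phi(u^*)$. If $C_b$ is large, then $\xi\le\max\{\gamma/(4n),\delta\}$. There are two cases.

- If $\|\bar y-u^*\|\le\sqrt\alpha$, then $u^*\in Z$, and the new gap is at most $\xi$.
- Otherwise, a step of length $\sqrt\alpha$ toward $u^*$ stays in $Z$. It lowers $\Phi$ by at least $\gamma\sqrt\alpha/\|\bar y-u^*\|\ge\max\{\gamma/(2n),\alpha/2\}\ge2\xi$.

In both cases, the new gap is at most $\max\{(1-\frac1{4n})\gamma,\delta\}$. After $\mathcal O_b(n\log(H/\alpha))$ rounds, both $\bar y$ and $y'$ have gap at most $\delta$. They are then within $\sqrt\alpha/7$ of $u^*$, and the test passes.

By (17) and the Cauchy–Schwarz inequality, $\sum_t(1+\|u_t^*-z^t\|/\sqrt\alpha)\lesssim1/\alpha$. This gives the stated cost. ∎

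## D Proof of Lemma 2

Write $E=E(p,q)=\frac s2-1+\frac{ps}{s-1}$. From (12),
$$\log_k\theta_i=-1+\frac1s-\frac{2-1/s}{i-1},\qquad\log_k\alpha=\nu-1,\qquad\nu=\frac{(2s-1)(\bar p-s)}{s^2(\bar p-1)}\le\frac2s\le\frac12.$$
Hence $\underline E=\min\{E,\min_{i\in I}e(i)\}$, where
$$e(i)=(1-\nu)\Big(\frac i2-1\Big)-p\log_k\theta_i>0.$$
For $i\ge s$,
$$e(i)-E=(1-\nu)\frac{i-s}2-\nu\Big(\frac s2-1\Big)-\frac{p(2-1/s)(i-s)}{q(i-1)}\ge\frac{i-s}4-1-\frac{2p(i-s)}{q(i-1)}.$$
The right-hand side is at least $-1-2p/q$. If $q^2\ge8p$, it is at least $-1$.

Now assume $q^2(q+2)\ge4p(p-1)$, which forces $s\ge6$. The function $e$ is convex and $e(s)\le E$. It therefore suffices to check $e(i)\ge E$ at the least element of $I$.

If $s=p$, this element is $s+1$, and $\nu=0$. Then $e(s+1)-E=\frac12-\frac{2s-1}{s(s-1)}>0$.

If $s<p$, the least element is $s+2$, and
$$e(s+2)-E=1-\frac{2s-1}{2s}\left[1-\frac q{\bar p-1}+\frac{4p}{q(q+2)}\right].$$
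By assumption, the bracket is at most $1$. ∎

## E Proof of Lemma 3

Put $\tilde f=f+1\ge0$, $\tau_n=1-r_n/r_{n+1}\ge2^{-n-1}/b$ and $\lambda_n=\tau_nr_0/r_n\in[0,1]$. Then
$$r_n(x\pm h)=(1-\tau_n)\,r_{n+1}(x-\lambda_nz)+\tau_n\,(r_0z\pm r_nh/\tau_n).$$
The point $x-\lambda_nz$ lies between $x$ and $x-z$. Convexity therefore gives
$$S_f(r_nx;r_nh)\le\tau_nS_f(r_0z;r_nh/\tau_n)+2\tilde f(r_{n+1}x)+2\tilde f(r_{n+1}(x-z))+2\tilde f(r_0z).$$
We multiply by $w_n$ and sum over $n$.

By Lemma 1(a) and $w_0\ge1/2$, the first term is $\lesssim\tau_n^{-p}\hat S_F(z;h)$, and $\sum_nw_n\tau_n^{-p}\lesssim1$. The last term is $\lesssim F(z)+1$.

For the two middle terms, let $v\in\{x,x-z\}$. The identity $w_n=2^{p+1}w_{n+1}$ gives $\sum_{n<n_0}w_n\tilde f(r_{n+1}v)\lesssim F(v)+1$. Lemma 1(d) and $w_{n_0}\le1/Q$ give $w_{n_0}\tilde f(r_{n_0+1}v)\lesssim2+F(v)+\|v\|^{p+1}$. ∎

## F Proof of Theorem 4

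Take $b=(p^4+4)/\eta$. In Steps 1–3, implicit constants depend on $p$ and $b$. In Step 4, they may also depend on $b'$. They never depend on $k$ or $\Lambda$. We often use (13) with $i=p+1$, which reads
$$k^{-1}Q\sigma^{p+1}\alpha^{(p+1)/2}\le\alpha.\tag{19}$$

**Step 1: the outer loop.** Since $|\Theta|\le p^2$ and $F(x)\ge-\|x\|$, we have $\min\psi\ge-p^4/2$. Thus (6) holds. For $\|u\|\lesssim1$ and $\lambda\in\Theta$, we also have
$$F(\lambda u)\lesssim\lambda\big(1+\psi(u)-\min\psi\big).\tag{20}$$
By Lemma 1(d), the growth assumption of Theorem 3 holds with $H$ polynomial in $k$.

Convexity gives $\psi(x^*)\le1/2$ and $F(x^*)\le f^*+1/b$. Once a local solver is available, Jensen's inequality and (11) yield
$$f(\hat x)\le F(x^T)\le f^*+(p^4+4)/b=f^*+\eta.$$

**Step 2: three curvature estimates.** Fix a request $(\Phi,Z,y,g)$. Write $\rho=\rho_y$ and define the convex function
$$U(h)=k^{-1}\hat S_F(\theta y;\sigma h).$$
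Up to a known quadratic, $\Phi(v)$ is a sum of at most $p^2+1$ terms $cF(x_v)$. Here $x_v$ is an affine function of $v$ with slope $\lambda$. One term has $x_v=(1-\alpha)x+\alpha v$ and $c=1$. The others have $x_v=\lambda v$ and $c=w/\lambda$, with $\lambda\in\Theta$. By the choice of $\alpha$, every term satisfies
$$\theta\le\lambda\le p\alpha,\qquad c\lambda^s\lesssim\alpha^s.\tag{21}$$
We claim that, for $v\in Z$ and $\|h\|\le2\sqrt\alpha$,
$$\hat S_F(x_v;\sigma h)\lesssim kU(h)+\Delta(y)+\Delta(v),\tag{22}$$
$$U(h)\lesssim J_\psi(y,y+h)+\alpha,\tag{23}$$
$$U(h)\lesssim J_\rho(v,v+h)+\|h\|^2.\tag{24}$$

*Proof of (22).* By (8) and (20), both $F(x_v)$ and $F(\theta v)$ are $\lesssim\Delta(v)$. The point $x_v-\theta v$ lies on the segment from $x_v$ to $(1-\alpha)x$ or to $0$, and $F\le0$ at these two points. Hence $F(x_v-\theta v)\lesssim\Delta(v)$ as well. All the points involved have norm $\lesssim1$, so Lemma 3 gives
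$$\hat S_F(x_v;\sigma h)\lesssim\hat S_F(\theta v;\sigma h)+\Delta(v).$$
Subtracting the tangent plane at $\theta y$ and using convexity, we get
$$S_F(\theta v;\sigma h)\le S_F(\theta y;2\sigma h)+S_F(\theta y;2\theta(v-y)).$$
By Lemma 1(a), the first term is $\lesssim kU(h)$. The second is $\lesssim J_F(\theta y,\theta v)+Q(\theta\sqrt\alpha)^{p+1}$. By $F\ge-1$ and (13), this is $\lesssim\Delta(y)+\Delta(v)$.

*Proof of (23).* By (4) and (19), it suffices to bound $\theta_i^{i-1}|\nabla^iF(\theta y)[h]^i|$ for even $i\le p$.

For $i\le s$, we have $\theta_i\le\theta$. Lemma 1(a) then gives the bound $\theta^{-1}J_F(\theta y,\theta(y+h))+Q\theta^p\|h\|^{p+1}$.

For $i>s$, apply Lemma 1(c) with $x=0$, $z=\theta_iy$, $\zeta=\theta/\theta_i$ and direction $\theta_ih$. This gives the bound $J_\psi(y,y+h)+Q\theta_i^p\|h\|^i$.

By (13), both bounds are $\lesssim J_\psi(y,y+h)+\alpha$.

*Proof of (24).* Apply Lemma 1(c) with $x=\theta y$, $z=\sigma(v-y)$, $\zeta=0$ and direction $\sigma h$. Together with (4), it gives
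$$U(h)\lesssim J_\rho(v,v+h)+k^{-1}Q\sigma^{p+1}\alpha^{(p-1)/2}\|h\|^2.$$
Now use (19).

**Step 3: the inner loop is a local solver.** The inner run satisfies (6), because of (9) and $\rho\ge\rho(y)=0$.

To check its growth assumption, let $v\in Z$. Since $\Phi(y)-\Phi(2y-v)\le\Delta(y)$, we have
$$\Phi(v)-\Phi(y)\le S_\Phi(y;v-y)+\Delta(y).$$
By Lemma 1(a), (19) and (22), the right-hand side is at most $\rho(v)+\Delta(y)$ times a polynomial in $k$. Also $\Delta(y)\lesssim g/\alpha$ by (9). Thus $H$ is again polynomial in $k$.

By Lemma 1(a), (23) and $\alpha\lesssim g$, we have $\rho(u)\lesssim J_\psi(u,y)+g$ on $Z$. Therefore (11) shows that the output $y'$ of the inner run satisfies
$$\Phi(y')-\ell_\pi\Phi(u)\le\frac2{b'}\big(3g+\rho(u)\big)\lesssim\frac{J_\psi(u,y)+g}{b'}\qquad(u\in Z).$$
For a large constant $b'$, this is (10).

**Step 4: the inner local solver.** After multiplication by $g$, an inner subproblem has the form
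$$\Gamma(u)=\Phi((1-\beta)x'+\beta u)+w'\rho(u)+\text{a known quadratic},\qquad w'\in[1,2].$$
Let the request have center $z$, set $Z'$ and parameter $g'$. Put $\gamma=gg'$ and $v=(1-\beta)x'+\beta z$. The diameter of $Z'$ is at most $2\sqrt{\alpha\beta}$, and $\Gamma(z)-\min_{Z'}\Gamma\le\gamma$.

Conditions (8) and (9) for the inner run give $g\lesssim\gamma/\beta$ and $\Phi(v)-\Phi(y)\lesssim\gamma/\beta$. Since $1\le\Delta(y)\lesssim g/\alpha$, we obtain
$$\Delta(y)+\Delta(v)\lesssim\frac\gamma{\alpha\beta}=\Lambda k\gamma,\qquad\alpha\beta\lesssim\gamma.\tag{25}$$

We build a polynomial model $\tilde\Gamma$ of $\Gamma$ as follows:

- Replace the first term of $\Gamma$ by its degree-$q$ Taylor polynomial at $z$.
- In $\rho$, write $F=\Pi+(F-\Pi)$. Keep the contribution of $\Pi$, and replace that of $F-\Pi$ by its degree-$q$ Taylor polynomial at $z$.

This takes $\mathcal O(\log k)$ cheap calls to $f$. The solver returns a minimizer $z'$ of $\tilde\Gamma$ over $Z'$, together with the point mass at $z'$.

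Let $e=\Gamma-\tilde\Gamma$ and $z+h\in Z'$. We bound the errors of the two replacements separately.

For the first, apply Lemma 1(b) to each term of $\Phi$, with $\tau=\lambda\beta/\sigma\le p$. By (21), $c\tau^s\lesssim\Lambda^{-s}/k$. By (22) and (25), the error is $\lesssim\Lambda^{-s}(U(h)+\Lambda\gamma)$.

For the second, use $\|\nabla^s(F-\Pi)(x)\|\le Q\|x\|^{p+1-s}$. The error is
$$\lesssim\frac Qk(\theta+\sigma\sqrt\alpha)^{p+1-s}\sigma^s(\alpha\beta)^{s/2}\lesssim Q\theta^p(\alpha\beta)^{s/2}+\alpha\beta^{s/2}\lesssim\frac{\alpha\beta}\Lambda.$$
Here we used $\sigma^s/k=\theta^{s-1}$, (13), (19), $\alpha\beta=1/(\Lambda k)$, $\beta\le1/\Lambda$ and $s\ge4$. Altogether,
$$|e(z+h)|\lesssim\Lambda^{-1}\big(U(h)+\gamma\big).\tag{26}$$

Since $\tilde\Gamma(z')\le\tilde\Gamma(z)=\Gamma(z)$, we have
$$J_\rho(z,z')\le J_\Gamma(z,z')\le2\gamma+|e(z')|.$$
For large $\Lambda$, estimates (24)–(26) then imply $U(z'-z)\lesssim\gamma$.

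Fix $u\in Z'$. By convexity of $U$ and (24)–(26), the whole segment $[z',u]$ satisfies
$$|e|\lesssim\Lambda^{-1}\big(J_\rho(u,z)+\gamma\big).$$
The $p$-th derivative of $e$ has Lipschitz constant $\lesssim Q\sigma^{p+1}/k$. By (19) and (25), $e$ therefore differs on this segment from its degree-$p$ Taylor polynomial at $z'$ by $\lesssim\gamma/\Lambda$. Equivalence of norms on polynomials gives
$$|\langle\nabla e(z'),u-z'\rangle|\lesssim\Lambda^{-1}\big(J_\rho(u,z)+\gamma\big).$$
The optimality of $z'$ gives $\langle\nabla\tilde\Gamma(z'),z'-u\rangle\le0$. For a large constant $\Lambda$, we conclude that
$$\langle\nabla\Gamma(z'),z'-u\rangle\le\tfrac1{10}\big(J_\rho(u,z)+\gamma\big).$$
After division by $g$, this implies (10) for the inner run.

**Step 5: the cost.** Two applications of Theorem 3 give $\mathcal O(\alpha^{-1}\beta^{-1}\log^4k)=\mathcal O(k\log^4k)$ evaluations of $F$ up to order $q$. Each costs $\mathcal O(\log k)$ cheap calls. The only full call is the one that determines $\Pi$. ∎

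## G Proof of Theorem 5

**Correctness.** For a call of Algorithm 3, write $\kappa=L_pR^{p-1}/\mu$ and let $x^*$ be the minimizer.

In line 1, the output $x'$ has gap at most $2L_p(2R)^{p+1}<\mu R^2/2$. Thus $\|x'-x^*\|<R$, and $x'$ is interior to $B(x,2R)$. The gradient of the Taylor polynomial vanishes at $x'$, so $\|\nabla f(x')\|\le L_p(2R)^p\le\mu R$.

In line 2, the minimizer of the regularized function lies in $B(x,R)$. By induction, the gradient of that function at $x_1$ has norm at most $2\mu R$. Strong convexity then gives
$$\|x_1-x\|\le2R,\qquad\|\nabla f(x_1)\|\le4\mu R,\qquad\|x_1-x^*\|\le4R.$$
The function in line 3 therefore satisfies the assumptions of Theorem 4, with Lipschitz constant $4^{p-1}\kappa$. We use $k=\max\{p^2,(4^{p-1}\kappa)^{1/\underline E}\}$.

Theorem 4 gives $f(x_2)-f(x^*)\le4^{-a}\mu R^2/2$, so $\|x_2-x^*\|\le2^{-a}R$. The call in line 4 is thus valid, and it returns the required point.

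**Cost.** The two recursive calls have parameters at most $\kappa/2$ and $\kappa/2^a$. For either type of oracle call, the cost therefore satisfies
$$\mathcal T(\kappa)\le\mathcal T(\kappa/2)+\mathcal T(\kappa/2^a)+\mathcal P(\kappa),$$
where $\mathcal P(\kappa)$ is the cost of one phase. Choose $a$ so that $2^{-\varepsilon}+2^{-a\varepsilon}<1$. By induction, $\mathcal P(\kappa)=\mathcal O(\kappa^\gamma)$ implies $\mathcal T(\kappa)=\mathcal O(\kappa^\gamma)$ for every $\gamma\ge\varepsilon$. By Theorem 4, we may take $\gamma=\varepsilon$ for full calls and $\gamma=1/\underline E+\varepsilon$ for cheap calls.

**Accuracy.** For $f+\frac\mu2\|\cdot-x^0\|^2$, a gradient norm of at most $\mu R$ implies a gap of at most $\mu R^2/2$. The regularization adds at most $\mu R^2/2$. The error in problem (1) is therefore at most $\mu R^2=L_pR^{p+1}/\kappa$. ∎
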